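\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\alg}{\textsc{Quilt}}
\newcommand{\G}{\mathcal G}
\newcommand{\Hc}{\mathcal H}
\newcommand{\F}{\mathcal F}
\newcommand{\Y}{\mathcal Y}
\newcommand{\E}{\mathbb E}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Hel}{\mathrm{Hel}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\hq}{\widehat q}

\title{\alg: A Multi-Group Density Estimator with\\ Optimal Approximation Factors and Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Multi-group learning asks for one model that competes with the best specialist on each of many overlapping groups. Existing guarantees need groups that are determined by the input and a risk that can be estimated from data. Both can fail in generative modeling. We propose \alg, which outputs a single density whose conditional distribution on every group $g$ competes with the best reference model for $g$, with additive error of order $\sqrt{\ln(n|\G||\Hc|)/(nP(g))}$. The guarantee holds at once for every bounded $f$-divergence that admits an oracle inequality. Its approximation factor is an explicit constant $\kappa_f$, and we prove that no estimator improves on $\kappa_f$, even for one group. The factor is $2$ for total variation and $\sqrt2$ for Hellinger distance, and the same output has factor $1$ for Kullback--Leibler divergence. The total variation and Hellinger guarantees extend to VC classes.
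\end{abstract}

\section{Introduction}
A model can fit a population well and still misdescribe a small part of it. A generator of synthetic patient records, for example, may reproduce common cases faithfully while distorting or omitting a rare disease subtype. This is the generative form of hidden stratification \citep{oakden}.

Multi-group learning \citep{ry,th} guards against such failures in prediction. Given overlapping groups $\G$ and a reference class $\Hc$, it seeks one predictor that satisfies an oracle inequality on each group. The \textsc{Prepend} algorithm of \citet{th} achieves this at rate $n^{-1/3}$. \citet{zhb} improved the rate to $n^{-2/5}$ with \textsc{Shaky Prepend}, and observed in simulations that multi-group learners are spatially adaptive. Deterministic predictors have since reached $n^{-1/2}$ up to logarithms \citep{nr,ok}.

These results rest on two assumptions. First, group membership is known before the outcome is predicted, so an input can be routed to a specialist. Second, the risk is the mean of an observable loss, so a badly served group can be detected. In generative modeling the groups are sets of \emph{outcomes}. Specialists for overlapping groups assign conflicting probabilities to the same outcomes, and they must be merged into one distribution. Moreover, errors such as total variation cannot be estimated on a large domain, even for a fixed model. We show that both assumptions can be dropped at essentially no statistical cost. Our contributions are as follows.

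\medskip\noindent\textbf{1. We propose \alg, a multi-group learner for distributions.}
For an arbitrary density $p$, it returns one density $\hq$ whose conditional distributions satisfy
\[
D_f(p_g,\hq_g)\le\kappa_f\min_{h\in\Hc}D_f(p_g,h_g)+O_f\bigg(\sqrt{\frac{\ln(n|\G||\Hc|/\beta)}{nP(g)}}\bigg)
\]
with probability $1-\beta$, for all groups $g$ and all bounded $f$-divergences with $\kappa_f<\infty$ (Theorem~\ref{thm:main}). The output also gives each group nearly its true probability, and has fast rates for squared Hellinger distance and Kullback--Leibler divergence. If $f$ is fixed in advance, the $n$ inside the logarithm can be removed.

\medskip\noindent\textbf{2. We determine the optimal approximation factor of every bounded $f$-divergence.}
The constant $\kappa_f$ is given by an elementary extremal problem, and no estimator achieves a smaller one (Theorem~\ref{thm:factor}). Thus serving many overlapping groups does not worsen the factor at all. To our knowledge, this characterization and the value $\sqrt2$ for Hellinger distance are new even for one group. For total variation and one group, we obtain factor $2$ from $O(\ln(|\Hc|/\beta)/\epsilon^2)$ samples, which removes the extra logarithmic factors in \citet{bbekm}.

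\medskip\noindent\textbf{3. We handle infinite classes and prove spatial adaptivity.}
The factors $2$ and $\sqrt2$ persist for VC classes of groups and models (Theorem~\ref{thm:vc}). As a result, one estimator competes at these factors with all piecewise polynomial densities, on all partitions into boxes.

\subsection{Related Work}
\noindent\textbf{Multi-group learning.}
\citet{bl} and \citet{th} reduce multi-group prediction to sleeping experts, and \citet{sun} give a condition for fast rates. \citet{bl} also show that label-dependent objectives of overlapping groups can be incompatible. That obstruction is absent here, since $p$ itself is optimal on all groups. The difficulty is that $p$ cannot be learned.

\medskip\noindent\textbf{Agnostic density estimation.}
For one group and total variation, the estimator of \citet{yat} has factor $3$. \citet{bkm} proved that $3$ is optimal if the output must lie in $\Hc$, and that other outputs achieve $2$, matching a lower bound of \citet{cdss}. \citet{bbekm} obtained factor $2$ from $\widetilde O(\ln|\Hc|/\epsilon^2)$ samples. Our lower bound extends the birthday-paradox arguments of this literature. For Hellinger distance, $\rho$-estimators \citep{bbs} satisfy oracle inequalities with larger constants, and our Hellinger test is the statistic of \citet{suresh}. For Kullback--Leibler divergence, progressive mixtures have factor $1$ in expectation \citep{yang}. High-probability bounds appear in \citet{compton} and in \citet{vdh}, whose comparison with a midpoint we borrow.

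\medskip\noindent\textbf{Calibration and omniprediction.}
Omnipredictors \citep{omni} serve many losses at once, and our output serves many divergences at once. \citet{grsw} use multicalibration to approximate importance weights. \citet{okk} use calibration against thresholds to obtain optimal rates for omniprediction. We apply threshold tests to likelihood ratios inside each group.

\medskip\noindent\textbf{Online learning.}
Our weight update is the Prod rule with several step sizes \citep{cms,gsv}. Choosing a forecast against which a mixture of bettors cannot profit is the idea of defensive forecasting \citep{vts}. The main new ingredient is Lemma~\ref{lem:test}, which shows that the optimal factor of any bounded $f$-divergence is certified by a bounded \emph{monotone} bet.

\subsection{Paper Outline}
Section~\ref{sec:bg} states the problem and defines $\kappa_f$. Section~\ref{sec:alg} presents \alg\ and its guarantees, and Section~\ref{sec:lower} gives the lower bounds. Complete proofs are in Appendix~\ref{app}.

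\section{Background}\label{sec:bg}
\subsection{Setting and Notation}
Let $\Y$ be an outcome space with a reference probability measure $\mu$. Any $\sigma$-finite reference measure can be replaced by an equivalent one of this kind. We observe $n\ge2$ independent draws from an unknown distribution $P$ with density $p$. Let $\G$ be a family of subsets of $\Y$ and $\Hc$ a family of densities. For a density $u$, write
\[
u(g)=\int_g u\,d\mu,\qquad u_g=u\mathbf 1_g/u(g).
\]
Comparisons on $g$ range over those $h\in\Hc$ with $h(g)>0$, and we assume there is at least one. A member of $\Hc$ may be a specialist supported on a single group.

For a divergence $D$, we want a density $\hq$ for which $D(p_g,\hq_g)-\kappa\min_hD(p_g,h_g)$ is small on every group, with $\kappa$ as small as possible. The failure probability is $\beta\in(0,1/2]$. The letter $C$ denotes universal constants that may differ between occurrences, and $a\lesssim b$ means $a\le Cb$.

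\subsection{Divergences and Their Approximation Factors}
Let $f:[0,\infty)\to\mathbb R$ be continuous, convex and not affine, with $f(1)=0$. Put $f'(\infty)=\lim_{z\to\infty}f(z)/z$. We call the divergence of $f$ \emph{bounded} if $\|f\|:=f(0)+f'(\infty)$ is finite, and we use the letter $f$ only in this case. Define
\[
d_f(a,b)=bf(a/b),\qquad d_f(a,0)=af'(\infty),\qquad D_f(p,q)=\int d_f(p,q)\,d\mu .
\]
The function $d_f$ is continuous, convex and positively homogeneous on $[0,\infty)^2$. It is therefore subadditive, and in particular
\begin{equation}\label{eq:sub}
d_f(a+a',b+b')\le d_f(a,b)+f'(\infty)a'+f(0)b'\qquad(a',b'\ge0).
\end{equation}
We have $0\le D_f\le\|f\|$. Adding a multiple of $z-1$ to $f$ changes neither $D_f$ nor $\|f\|$. We write $\TV(p,q)=\frac12\int|p-q|$, $\Hel(p,q)=\|\sqrt p-\sqrt q\|_2$ and $\KL(p,q)=\int p\ln(p/q)$.

\begin{definition}[Approximation factor]\label{def:kappa}
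Let $\kappa_f$ be the least $\kappa$ such that
\[
\E\,d_f(Z,1)\le\kappa\,\E\,d_f(Z,R)
\]
for all finitely supported nonnegative random variables $(Z,R)$ with $\E[Z\mid R]=1$ and $\E R=1$. If there is no such $\kappa$, put $\kappa_f=\infty$.
\end{definition}
Taking $R=1$ shows that $\kappa_f\ge1$. To interpret the definition, rescale a model $h$ on the cells of a partition so that each cell receives its true probability, and call the result $q$. Under $q$, the ratios $Z=p/q$ and $R=h/q$ satisfy both constraints. So $\kappa_f$ measures how much such a correction can increase the divergence from $p$.

Call $f$ \emph{balanced} if $f\ge0$, $\kappa_f<\infty$, and $\E d_f(Z,1)\le\kappa_f\E d_f(Z,r)$ for every constant $r\ge0$ and every finitely supported $Z\ge0$ of mean one.

\begin{lemma}[Values of the Factor]\label{lem:kappa}
If $\kappa_f<\infty$, then adding a suitable multiple of $z-1$ makes $f$ balanced. The function $|z-1|/2$ is balanced with $\kappa_f=2$. For $0<\alpha<1$, the function $\alpha z+1-\alpha-z^\alpha$ is balanced with $\kappa_f=1/\alpha$.
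\end{lemma}
The first example gives $\TV$. The case $\alpha=1/2$ gives $\Hel^2/2$, so the corresponding factor for $\Hel$ is $\sqrt2$.

\section{\alg: Algorithm and Guarantees}\label{sec:alg}
We allow covariates, so that prediction and generation are treated together. The examples $(x_t,y_t)$ are i.i.d., and $p(x,\cdot)$ is the conditional density of $y$ given $x$. Integrals without a displayed measure are taken against $P_X\otimes\mu$, where $P_X$ is the unknown law of $x$. Density estimation is the case in which $x$ is constant.

A \emph{patch} is a pair $(g,h)$, where $g$ is a set of points $(x,y)$ and $h\ge0$ satisfies $\int h(x,y)\mu(dy)\le1$ for every $x$. A \emph{test} is a continuous nonincreasing function $\psi:[0,\infty]\to[-1,1]$. An \emph{auditor} $j$ consists of a patch $(g_j,h_j)$, a test $\psi_j$ and a step size $\lambda_j\in(0,1/4]$. Its score against a candidate density $q$ is
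\[
\phi_j^q=\mathbf 1_{g_j}\,\psi_j(h_j/q),
\]
with the conventions $0/0=0$ and $a/0=\infty$ for $a>0$. The auditor bets that generated outcomes score higher than real ones.

Given $N$ patches, we use all combinations of a patch, a step size $2^{-k}$ with $2\le k\le\lceil\log_2n\rceil+4$, and one of the following tests:
\begin{itemize}
\item the constants $1$ and $-1$;
\item for $k=0,\dots,n^2$, the ramp that equals $1$ on $[0,\frac kn]$, equals $-1$ on $[\frac{k+1}n,\infty]$, and is linear in between;
\item $\psi_{\Hel}(r)=(1-r)/(1+r)$;
\item $\psi_{\KL}(r)=-\frac1B\ln\frac{1+\min(r,2nN)}2$, where $B=5+\ln(2nN)$.
\end{itemize}
Let $q_0=\frac1{2N}\sum_{(g,h)}h+c(x)$, where $c(x)\ge1/2$ makes $q_0(x,\cdot)$ a probability density.

\begin{algorithm}[ht]
\caption{\alg}
\begin{algorithmic}
\REQUIRE Auditors $j=1,\dots,J$ and examples $(x_1,y_1),\dots,(x_n,y_n)$.
\STATE Set $w_{1,j}=1$ for every $j$.
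\FOR{$t=1,\dots,n$}
\STATE Write $\Phi_t^q=\sum_jw_{t,j}\lambda_j\phi_j^q$.
\STATE Choose $q_t$ so that, for each $x$, the density $q_t(x,\cdot)$ is supported where $\Phi_t^{q_t}(x,\cdot)$ equals its essential infimum.
\STATE Set $\xi_{t,j}=\int\phi_j^{q_t}(x_t,y)\,q_t(x_t,y)\,\mu(dy)-\phi_j^{q_t}(x_t,y_t)$.
\STATE Set $w_{t+1,j}=w_{t,j}(1+\lambda_j\xi_{t,j})$.
\ENDFOR
\STATE Return $\hq=(q_0+q_1+\dots+q_n)/(n+1)$.
\end{algorithmic}
\end{algorithm}

For density estimation we use the patches $(g,ch_g)$ with $g\in\G$, $h\in\Hc$ and $c\in\{1/n,2/n,\dots,1\}$.

\begin{theorem}\label{thm:main}
Let $\G$ and $\Hc$ be finite, and put $L=\ln(n|\G||\Hc|/\beta)$ and $\epsilon_n(g)=\sqrt{L/(nP(g))}$. For every $p$, with probability at least $1-\beta$, the following hold for all $g\in\G$ with $nP(g)\ge CL$, all $h\in\Hc$, and all $f$ with $\kappa_f<\infty$:
\begin{align}
|\hq(g)/P(g)-1|&\le C\epsilon_n(g),\label{eq:m1}\\
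D_f(p_g,\hq_g)&\le\kappa_fD_f(p_g,h_g)+C\kappa_f\|f\|\,\epsilon_n(g),\label{eq:m2}\\
\Hel(p_g,\hq_g)&\le\sqrt2\,\Hel(p_g,h_g)+C\epsilon_n(g),\label{eq:m3}\\
\KL(p_g,\hq_g)&\le\KL(p_g,h_g)+CL\,\epsilon_n(g)^2.\label{eq:m4}
\end{align}
If a single $f$ is specified in advance, a variant of the algorithm satisfies \eqref{eq:m1} and \eqref{eq:m2} with $L=\ln(|\G||\Hc|/\beta)$.
\end{theorem}
No bound on densities or likelihood ratios is assumed. We deduce the theorem from a version without conditioning, which allows covariates. Write $\|u\|_g=(\int_gu^2)^{1/2}$.

\begin{theorem}\label{thm:local}
Given $N$ patches, put $L=\ln(nN/\beta)$ and $\Delta_g=\sqrt{P(g)L/n}+L/n$. With probability at least $1-\beta$, for every patch $(g,h)$ and every balanced $f$:
\begin{enumerate}
\item[(a)] $|\hq(g)-P(g)|\le C\Delta_g$;
\item[(b)] $\int_gd_f(p,\hq)\le\kappa_f\int_gd_f(p,h)+C\kappa_f\|f\|\Delta_g$;
\item[(c)] $\|\sqrt p-\sqrt{\hq}\|_g\le\sqrt2\,\|\sqrt p-\sqrt h\|_g+C\sqrt{L/n}$;
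\item[(d)] $\int_g[p\ln(h/\hq)+\hq-h]\le CL^2/n$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
\textbf{Passing the audits.} Since the tests are monotone, adding density at a point can only raise its score. We can therefore add density where the weighted score is lowest until the total mass is one.
\begin{lemma}[Equilibrium]\label{lem:eq}
If every patch is paired with $\psi_{\Hel}$, then the density $q_t$ required by the algorithm exists.
\end{lemma}
Whatever $p$ is, this choice makes the left side of
\begin{equation}\label{eq:E}
\int(q_t-p)\,\Phi_t^{q_t}\le\frac1n\sum_jw_{t,j}
\end{equation}
nonpositive. The auditors thus cannot profit in total, which limits the profit of each one. Define
\[
m_j=\frac1n\sum_{t=1}^n\int(q_t-p)\,\phi_j^{q_t},\qquad v_j=\frac1n\sum_{t=1}^n\int(q_t+p)\,(\phi_j^{q_t})^2 .
\]
\begin{lemma}[Audit Bound]\label{lem:audit}
Take any $J$ auditors. Suppose each $q_t$ is determined by the first $t-1$ examples and satisfies \eqref{eq:E}. With probability at least $1-\beta$,
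\[
m_j\le4\lambda_jv_j+\frac{2\ln(4J/\beta)}{\lambda_jn}\qquad\text{for all }j.
\]
\end{lemma}
\noindent\textbf{From audits to divergences.} The excess divergence cannot be estimated, but it is bounded pointwise by the expected profit of a monotone bet.
\begin{lemma}[Monotone Certificate]\label{lem:test}
For every balanced $f$ there is a convex combination $\psi_f$ of the constant tests and the ramps such that, for all numbers $p,q,h\ge0$,
\[
d_f(p,q)\le\kappa_fd_f(p,h)+\|f\|\,(q-p)\,\psi_f(h/q)+2\kappa_f\|f\|\,(q+h)/n .
\]
\end{lemma}
Integrating over $g$, averaging over $t$ and using convexity gives (b). The constant tests give (a). For (c) and (d), the variance term $v_j$ is absorbed by the divergence itself.
\end{proof}

\begin{remark}
If the groups depend only on $x$, Theorem~\ref{thm:local} is a multi-group guarantee for a deterministic probabilistic predictor. For binary labels with $\eta(x)=\Pr[y=1\mid x]$, part (b) gives
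\[
\E[|\widehat\eta-\eta|\mid g]\le2\min_h\E[|h-\eta|\mid g]+C\sqrt{L/(nP(g))} .
\]
This risk involves the unknown $\eta$, so it is outside the scope of methods that compare empirical losses.
\end{remark}

\subsection{Infinite Classes and Spatial Adaptivity}
In this subsection there are no covariates, and we suppress the usual measurability conditions for infinite classes. A VC class of densities need not have a finite $L_1$ cover, as Gaussians with arbitrary variances show. We use half of the sample to truncate the class to one that does.

\begin{theorem}\label{thm:vc}
Consider any family of patches $(g,h)$ with $h=0$ outside $g$. Let $\F$ consist of the functions $h$ and the zero function. Suppose the groups have VC dimension at most $V$ and $\{h-h':h,h'\in\F\}$ has pseudo-dimension at most $V$, where $V\ge1$. There is an estimator that, with probability at least $1-\beta$, satisfies parts (a) and (c) of Theorem~\ref{thm:local}, and part (b) for $f(z)=|z-1|/2$, on all patches, with $L=V\ln^2n+\ln(1/\beta)$.
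\end{theorem}
When the patches are $(g,ch_g)$ for $c\in[0,1]$, the conditional guarantees for $\TV$ and $\Hel$ follow as in Theorem~\ref{thm:main}. The local guarantees can also be summed over any partition.

\begin{corollary}\label{cor:spatial}
Let $\Y=[0,1]^m$, fix a degree $s$, and put $L=(m+\binom{m+s}s)\ln^2n+\ln(1/\beta)$. There is an estimator such that, with probability at least $1-\beta$,
\[
\TV(p,\hq)\le2\,\TV(p,u)+C\sqrt{kL/n},\qquad\Hel(p,\hq)\le\sqrt2\,\Hel(p,u)+C\sqrt{kL/n}
\]
for every $k$, every partition into $k$ boxes, and every density $u$ that is a polynomial of degree at most $s$ on each box.
\end{corollary}
The estimator is not told $k$ and never selects a partition. This establishes, for densities, the kind of adaptivity that \citet{zhb} observed for regression.

\subsection{Relation with Prepend-Like Algorithms}
A decision list gives each point to the first specialist that covers it. With one group it returns a member of $\Hc$, so it cannot beat factor $3$ in total variation \citep{bkm}. \alg\ instead solves a monotone scalar equation at each point, involving all patches that cover the point. With the limiting test $\mathrm{sign}(1-r)$ and no normalization, the solution would be a weighted median of their density values. \textsc{Shaky Prepend} adds noise because it queries one sample repeatedly. Here each example is used once, after $q_t$ is fixed, so no noise is needed.

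\section{Lower Bounds}\label{sec:lower}
The factor $\kappa_f$ cannot be improved with any amount of data, even when the only group is $\Y$.

\begin{theorem}\label{thm:factor}
For every bounded $f$-divergence and every $0\le\kappa<\kappa_f$, there are a finite class $\Hc$ of densities on $[0,1)$ and $c>0$ with the following property. For every $n$ and every estimator, some density $p$ has
\[
\E\,D_f(p,\hq)\ge\kappa\min_{h\in\Hc}D_f(p,h)+c .
\]
\end{theorem}
In particular, if $\kappa_f=\infty$ then no finite factor is achievable. The next result shows that both $\ln|\G|$ and $\ln|\Hc|$ are needed in the additive term. We count the error on $g$ as $1$ if $\hq(g)=0$.

\begin{theorem}\label{thm:rate}
Let $\gamma\in(0,1]$ and let $1\le m\le n\gamma$ be an integer. There is a problem with $|\G|=1$ and $|\Hc|=2^m$, and another with $|\G|\le2^m$ and $|\Hc|=2$, each with the following property. For every estimator, there is a $p$ under which all groups have probability at most $\gamma$ and
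\[
\E\max_{g:\ p_g=h_g\text{ for some }h\in\Hc}\sqrt{nP(g)}\;\TV(p_g,\hq_g)\ge\sqrt m/96 .
\]
\end{theorem}
So for total variation, the fixed-$f$ variant in Theorem~\ref{thm:main} has the optimal factor and, up to a constant, the optimal rate. Since $\TV\le\Hel$ and $2\,\TV^2\le\KL$, the rate in \eqref{eq:m3} is optimal up to the $\ln n$ in $L$, and the rate in \eqref{eq:m4} is optimal up to one further factor of $L$.

\section{Conclusion}
One density can meet the demands of many overlapping groups of outcomes, in many divergences at once, at the best factor that any one group could obtain alone. We leave two questions open.

\medskip\noindent\textbf{Oracle efficiency.}
\alg\ enumerates its patches and evaluates integrals over $\Y$, and the estimator of Theorem~\ref{thm:vc} is purely statistical. Can the same guarantees be obtained efficiently from sampling and optimization oracles?

\medskip\noindent\textbf{Unbounded divergences.}
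We treat only the Kullback--Leibler case, and we do not determine its exact logarithmic factors. It would be useful to know for which other unbounded divergences Definition~\ref{def:kappa} gives the optimal factor.

\appendix
\section{Missing Proofs}\label{app}
When $f$ is fixed we write $d=d_f$.

\subsection{Missing Proof in Section~\ref{sec:bg}}
\begin{proof}[Proof of Lemma~\ref{lem:kappa}]
For a finitely supported $Z\ge0$ of mean one, put $a(Z,r)=\E d(Z,1)-\kappa_f\E d(Z,r)$. Let $r<1<r'$. Mixing $(Z,r)$ and $(Z',r')$ with weights proportional to $1/(1-r)$ and $1/(r'-1)$ gives a pair allowed in Definition~\ref{def:kappa}. Hence
\[
\frac{a(Z,r)}{1-r}\le\frac{a(Z',r')}{1-r'} .
\]
Choose a real $c$ between the supremum of the left side and the infimum of the right side. Then $a(Z,r)\le c(1-r)$ for all $r\ne1$, and this holds for $r=1$ by definition. Adding $(c/\kappa_f)(z-1)$ to $f$ leaves $\kappa_f$ unchanged and subtracts $c(1-r)$ from $a$. After this change $a\le0$. Taking $Z=1$ gives $d(1,r)\ge0$ for all $r$, so $f\ge0$ by homogeneity and continuity.

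For total variation, $\E|Z-1|\le\E|Z-r|+|r-1|\le2\E|Z-r|$. Conditioning on $R$ gives $\kappa_f\le2$. For the converse, let $\sigma$ be a uniform sign and $R=1+\sigma\epsilon$. Given $\sigma$, let $Z=R$ with probability $1/(1+\epsilon)$ and $Z=1-\sigma$ otherwise. Then $\E[Z\mid R]=1$, $\E|Z-R|=\epsilon$ and $\E|Z-1|=2\epsilon/(1+\epsilon)$. Let $\epsilon\to0$.

For the last family, put $s=\E Z^\alpha\le1$, so that $\E d(Z,1)=1-s$. By Young's inequality,
\[
\E d(Z,r)=\alpha+(1-\alpha)r-sr^{1-\alpha}\ge\alpha(1-s^{1/\alpha})\ge\alpha(1-s).
\]
So $\kappa_f\le1/\alpha$. For the converse, with probability $\epsilon$ let $R=0$ and let $Z\in\{0,K\}$ have mean one. Otherwise let $(Z,R)=(1,1/(1-\epsilon))$. Then $\E d(Z,1)=\epsilon(1-K^{\alpha-1})$ and $\E d(Z,R)=\alpha\epsilon+O(\epsilon^2)$. Let $\epsilon\to0$ and $K\to\infty$. In both examples the upper bound was proved for every constant $r$, so $f$ is balanced.
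\end{proof}

\subsection{Missing Proofs in Section~\ref{sec:alg}}
\begin{proof}[Proof of Lemma~\ref{lem:eq}]
The weights are positive because $|\lambda_j\xi_{t,j}|\le1/2$. Fix $t$ and $x$, drop them from the notation, and put
\[
\Phi(y,u)=\sum_jw_j\lambda_j\mathbf 1_{g_j}(y)\,\psi_j(h_j(y)/u),\qquad u\ge0 .
\]
This is continuous and nondecreasing in $u$. If some patch has $y\in g$ and $h(y)>0$, then $\psi_{\Hel}$ makes it strictly increasing. Otherwise it is constant. The limit $\Phi(y,\infty)$ takes finitely many values. Let $\nu^*$ be the least value taken on a set of positive measure, let $A$ be that level set, and ignore the null set where the limit is smaller.

For $\nu<\nu^*$ define $q^\nu(y)=\inf\{u\ge0:\Phi(y,u)\ge\nu\}$. Then
\begin{equation}\label{eq:kkt}
\Phi(y,q^\nu(y))\ge\nu,\quad\text{with equality if }q^\nu(y)>0 .
\end{equation}
The value $q^\nu(y)$ is continuous and nondecreasing in $\nu$, and is zero for $\nu\le-\sum_jw_j$. Continuity of the tests at $0$ gives $q^\nu\le K_\nu\sum_jh_j$ for some finite $K_\nu$. By dominated convergence, $\int q^\nu d\mu$ is continuous in $\nu$. If it reaches one, take the least such $\nu$.

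Otherwise let $\nu\uparrow\nu^*$. The limit $q^*$ has mass at most one, so it is finite almost everywhere and satisfies \eqref{eq:kkt} with $\nu^*$. On $A$, monotonicity then gives $\Phi(y,u)=\nu^*$ for all $u\ge q^*(y)$. Spreading the missing mass uniformly over $A$ therefore preserves \eqref{eq:kkt}. All of these operations are measurable in $x$ and the weights.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:audit}]
Let $\E_t$ denote expectation given the first $t-1$ examples. Let $m_{t,j}$ and $v_{t,j}$ be the integrals in the definitions of $m_j$ and $v_j$. Then $\E_t\xi_{t,j}=m_{t,j}$, and $\E_t\xi_{t,j}^2\le2v_{t,j}$ by Jensen's inequality.

By \eqref{eq:E}, $\E_t\sum_jw_{t+1,j}\le(1+1/n)\sum_jw_{t,j}$. By Markov's inequality, with probability at least $1-\beta/2$, every $w_{n+1,j}$ is at most $2eJ/\beta$.

Since $(1+z)^{-1}\le1-z+2z^2$ for $z\ge-1/2$,
\[
\E_t(1+\lambda_j\xi_{t,j})^{-1}\le\exp(-\lambda_jm_{t,j}+4\lambda_j^2v_{t,j}).
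\]
Thus $w_{n+1,j}^{-1}\exp(n\lambda_jm_j-4n\lambda_j^2v_j)$ is the last term of a nonnegative supermartingale that starts at one. With probability at least $1-\beta/2$, it is at most $2J/\beta$ for all $j$. On both events, $n\lambda_jm_j-4n\lambda_j^2v_j\le\ln(4eJ^2/\beta^2)\le2\ln(4J/\beta)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
Write $\kappa=\kappa_f$. We first construct a nonincreasing $\tau:[0,\infty)\to[-f'(\infty),f(0)]$ such that
\begin{equation}\label{eq:tau}
e_r(z):=f(z)-\kappa d(z,r)\le(1-z)\,\tau(r)\qquad\text{for all }z,r\ge0 .
\end{equation}

\emph{Existence.} Let $z<1<z'$. Since $f$ is balanced, the mean-one variable $Z$ supported on $\{z,z'\}$ has $\E e_r(Z)\le0$. Equivalently, $e_r(z)/(1-z)\le e_r(z')/(1-z')$. Also $e_r(1)\le0$. So \eqref{eq:tau} holds for any value $\tau(r)$ between
\[
\tau_-(r)=\sup_{z<1}\frac{e_r(z)}{1-z}\qquad\text{and}\qquad\tau_+(r)=-\sup_{z>1}\frac{e_r(z)}{z-1}.
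\]
Set $\tau=\tau_-$ for $r<1$ and $\tau=\tau_+$ for $r>1$. Set $\tau(1)=0$, which is valid because $e_1=(1-\kappa)f\le0$.

\emph{Monotonicity.} Let $r<1$. By convexity, $f(z)/(1-z)$ is nonincreasing on $[0,1)$. So for $r<z<1$ both $e_r(z)/(1-z)$ and $f(z)/(1-z)$ are at most $f(r)/(1-r)=e_r(r)/(1-r)$. It follows that
\[
\tau_-(r)=\sup_{z<1}\frac{f(z)-\kappa\,d(z,\max(z,r))}{1-z}.
\]
The function $d(z,\cdot)$ is convex, nonnegative and zero at $z$, so $d(z,\max(z,r))$ is nondecreasing in $r$. Hence $\tau_-$ is nonincreasing on $[0,1)$, and its values lie in $[0,f(0)]$. For $r>1$, the ratio $f(z)/(z-1)$ is nondecreasing on $(1,\infty)$ with limit $f'(\infty)$, and the same argument gives
\[
-\tau_+(r)=\sup_{z>1}\frac{f(z)-\kappa\,d(z,\min(z,r))}{z-1}.
\]
This is nondecreasing in $r$ and lies in $[0,f'(\infty)]$. So $\tau$ has the stated properties.

\emph{Discretization.} Put $\widetilde\tau(k/n)=\tau((k+1)/n)$ for $k=0,\dots,n^2$, put $\widetilde\tau=-f'(\infty)$ on $[n+1/n,\infty]$, and interpolate linearly. Then $\psi_f=\widetilde\tau/\|f\|$ is a test. It is a convex combination as claimed: ramp $k$ has weight $\frac12(\psi_f(\frac kn)-\psi_f(\frac{k+1}n))$, the constant $1$ has weight $\frac12(1+\psi_f(\infty))$, and the constant $-1$ has weight $\frac12(1-\psi_f(0))$.

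Let $q>0$ and $r=h/q$. The number $\widetilde\tau(r)$ is a convex combination of values $\tau(r')$ with $r\le r'\le r+2/n$ and, only when $r>n$, of $-f'(\infty)$. For the first kind, \eqref{eq:tau} and \eqref{eq:sub} give
\[
d(p,q)\le\kappa d(p,r'q)+(q-p)\tau(r')\le\kappa d(p,h)+(q-p)\tau(r')+2\kappa f(0)q/n .
\]
For the second kind we have $q<h/n$, and \eqref{eq:sub} gives
\[
d(p,q)\le f'(\infty)p+f(0)q\le(q-p)(-f'(\infty))+\|f\|h/n .
\]
Averaging these inequalities proves the claim for $q>0$. The case $q=0$ follows by continuity in $q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Work on the event of Lemma~\ref{lem:audit}, and note that $\ln(4J/\beta)\lesssim L$. Fix a patch $(g,h)$. The quantities $m_j$ and $v_j$ do not depend on the step size, so we write them as $m(\psi)$ and $v(\psi)\le2$. Choosing the best step size on the grid gives
\begin{equation}\label{eq:bern}
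m(\psi)\lesssim\sqrt{v(\psi)L/n}+L/n
\end{equation}
for each listed test. Let $\bar q=\frac1n\sum_{t=1}^nq_t$, so that $|\hq(g)-\bar q(g)|\le1/n$.

\emph{Part (a).} Every test has $v(\psi)\le P(g)+\bar q(g)$. With $\psi=1$, \eqref{eq:bern} gives $\bar q(g)\lesssim P(g)+L/n$. Substituting back shows that $m(\psi)\lesssim\Delta_g$ for every listed test. The tests $\pm1$ give (a).

\emph{Part (b).} Since $m$ is linear in $\psi$, we have $m(\psi_f)\lesssim\Delta_g$ for all balanced $f$ at once. By convexity, the bound $\int d(p,q_0)\le\|f\|$, and Lemma~\ref{lem:test},
\[
\int_gd(p,\hq)\le\frac1n\sum_{t=1}^n\int_gd(p,q_t)+\frac{\|f\|}n\le\kappa_f\int_gd(p,h)+\|f\|\,m(\psi_f)+\frac{5\kappa_f\|f\|}n .
\]

\emph{Part (c).} For numbers $p,q,h\ge0$, put $a=(\sqrt p-\sqrt q)^2$, $b=(\sqrt p-\sqrt h)^2$ and $\psi=\psi_{\Hel}(h/q)$. We claim that
\begin{equation}\label{eq:hel}
a\le2b+(q-p)\psi,\qquad(p+q)\psi^2\le14(a+b).
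\end{equation}
By continuity we may assume $q>0$. For the first inequality, scale so that $q=1$, and write $p=z^2$ and $h=s^2$. Then
\[
2b+(q-p)\psi-a=\frac{2s^2(z^2+s^2)}{1+s^2}-2(2s-1)z\ge\frac{4s^3z}{1+s^2}-2(2s-1)z=\frac{2z(1-s)^2}{1+s^2}\ge0 .
\]
For the second, combine $q\psi^2\le(q-h)^2/(q+h)\le2(\sqrt q-\sqrt h)^2\le4(a+b)$ with $p\le2q+2a$.

Let $A^2=\frac1n\sum_{t=1}^n\|\sqrt p-\sqrt{q_t}\|_g^2$, $A_*=\|\sqrt p-\sqrt h\|_g$ and $\delta=\sqrt{L/n}$. By \eqref{eq:bern} and \eqref{eq:hel},
\[
A^2-2A_*^2\lesssim\delta(A+A_*)+\delta^2 .
\]
Either $A\le\delta$, or dividing by $A+\sqrt2A_*$ gives $A-\sqrt2A_*\lesssim\delta$. Finally, $\|\sqrt p-\sqrt{\hq}\|_g^2\le A^2+2/n$ by convexity.

\emph{Part (d).} For $\rho\in[0,2nN]$ put $\ell=\ln\frac{1+\rho}2\in[-\ln2,B]$. We claim that
\begin{equation}\label{eq:kl}
2\ell-\frac{\ell^2}{2B}\ge\ln\rho,\qquad-2\ell-\frac{\ell^2}{2B}\ge1-\rho .
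\end{equation}
If $\ell\le2$, then $2\ell-\ln\rho=-\ln(1-(1-e^{-\ell})^2)\ge(1-e^{-\ell})^2\ge\ell^2/9$. If $\ell\ge2$, then $2\ell-\ln\rho\ge\ell-\ln2\ge\ell/2$. Since $B\ge\max(5,\ell)$, the first inequality follows. The second follows from $\rho-1-2\ell=2(e^\ell-1-\ell)\ge\ell^2/2$.

Let $\rho_t=\min(h/q_t,2nN)$ and define $\ell_t$ accordingly. Apply Lemma~\ref{lem:audit} to $\psi_{\KL}$ with step size $1/16$, and multiply by $2B$:
\[
\frac1n\sum_{t=1}^n\int_g\Big[2\ell_t(p-q_t)-\frac{(p+q_t)\ell_t^2}{2B}\Big]\lesssim\frac{BL}n\lesssim\frac{L^2}n .
\]
By \eqref{eq:kl}, the integrand is at least $p\ln\rho_t+q_t(1-\rho_t)$. We have $q_t\rho_t\le h$. Since $q_0\ge h/(2N)$, we also have $\rho_t\ge h/(q_t+q_0/n)$. The functions $q_t+q_0/n$ average to $(1+1/n)\hq$. By convexity of $-\ln$, the averaged integrand is therefore at least $p\ln(h/\hq)-p/n+\bar q-h$. This proves (d). The integral in (d) is well defined in $[-\infty,\infty)$ because $h/\hq$ is bounded.
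\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:local} with $N\le n|\G||\Hc|$. Fix $g$ and $h$, and use the patch $(g,ch_g)$ with $P(g)\le c\le P(g)+1/n$. Since $nP(g)\ge CL$, we have $\Delta_g\lesssim P(g)\epsilon_n(g)$. Part (a) gives \eqref{eq:m1} and $\hq(g)>0$. Put $\theta=P(g)/\hq(g)$.

By Lemma~\ref{lem:kappa} we may take $f$ balanced. If $\theta\ge1$, then \eqref{eq:sub} gives $d(p,\theta\hq)\le d(p,\hq)+f(0)(\theta-1)\hq$. If $\theta<1$, it gives $d(p,\theta\hq)\le\theta d(p,\hq)+f'(\infty)(1-\theta)p$. In both cases
\[
P(g)D_f(p_g,\hq_g)=\int_gd(p,\theta\hq)\le\int_gd(p,\hq)+\|f\|\,|\hq(g)-P(g)| .
\]
Likewise, $\int_gd(p,ch_g)\le P(g)D_f(p_g,h_g)+\|f\|(c-P(g))$. Parts (a) and (b) now give \eqref{eq:m2}.

By the triangle inequality,
\begin{align*}
\sqrt{P(g)}\,\Hel(p_g,\hq_g)&\le\|\sqrt p-\sqrt{\hq}\|_g+|\sqrt{\hq(g)}-\sqrt{P(g)}|,\\
\|\sqrt p-\sqrt{ch_g}\|_g&\le\sqrt{P(g)}\,\Hel(p_g,h_g)+n^{-1/2}.
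\end{align*}
Parts (a) and (c) give \eqref{eq:m3}.

For \eqref{eq:m4}, assume that $\KL(p_g,h_g)$ is finite. The integral in (d) equals
\[
P(g)\big[\KL(p_g,\hq_g)-\KL(p_g,h_g)\big]+\Big[P(g)\ln\frac c{\hq(g)}+\hq(g)-c\Big].
\]
The second bracket is at least $-1/n$, because $P(g)\le c\le P(g)+1/n$ and $a\ln(a/b)\ge a-b$. This proves \eqref{eq:m4}.

Finally, fix $f$ and let $L=\ln(|\G||\Hc|/\beta)$, with $\Delta_g$ defined accordingly. Split the sample into two halves, which we take to have size $n$ each at the cost of a constant. Let $P_n$ be the empirical measure of the first half, and put
\[
c_g=\min\{1,\ P_n(g)+C\sqrt{P_n(g)L/n}+CL/n\}.
\]
By Bernstein's inequality and a union bound, $0\le c_g-P(g)\lesssim\Delta_g$ for all $g$ with probability at least $1-\beta/2$. Run \alg\ on the second half with only the patches $(g,c_gh_g)$, the four tests $\pm1,\psi_{\Hel},\psi_f$, and the step size $\lambda_g=\min\{1/16,\sqrt{L/(nc_g)}\}$. Now $J\le4|\G||\Hc|$, so with probability at least $1-\beta/2$ Lemma~\ref{lem:audit} gives
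\[
m(\psi)\le4\lambda_g(P(g)+\bar q(g))+C\Delta_g .
\]
The test $\psi=1$ yields $\bar q(g)\lesssim P(g)+\Delta_g$. Since $\lambda_gP(g)\le\Delta_g$, all four tests have $m(\psi)\lesssim\Delta_g$. This is all that the proofs of (a) and (b) use. Then \eqref{eq:m1} and \eqref{eq:m2} follow as above with $c=c_g$.
\end{proof}

\subsection{Infinite Classes}
We use Sauer's lemma, the Dvoretzky--Kiefer--Wolfowitz inequality and three further standard facts.
\begin{itemize}
\item \emph{Relative deviations} \citep[Section~5]{bbl}. Suppose a class of sets has at most $\Pi$ traces on any $2n$ points. With probability at least $1-\beta$, every set $A$ in it satisfies $P(A)\le2P_n(A)+C\ln(\Pi/\beta)/n$, and the same with $P$ and $P_n$ exchanged.
\item \emph{Covering} \citep{haus}. A $[0,1]$-valued class of pseudo-dimension at most $V$ contains an $\epsilon$-cover of size $(2/\epsilon)^{CV}$ in $L_1$ of any probability measure, for $\epsilon\le1$.
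\item \emph{Variational principle} \citep{ek}. Let $F$ be continuous and bounded below on a nonempty closed subset $\mathcal K$ of a Banach space, and let $\eta>0$. Then some $q\in\mathcal K$ satisfies $F(q')\ge F(q)-\eta\|q'-q\|$ for all $q'\in\mathcal K$.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:vc}]
Again use two samples of size $n$. Let $S$ be the first, with empirical measure $P_n$, and put $k=\lceil4\ln n\rceil$. Every $h\in\F$ has $\mu(h>M)\le1/M$. Since $P\ll\mu$, there is a nonrandom integer $M_0$ with $P(h>M_0)\le1/n$ for all $h\in\F$.

Apply the relative deviation bounds to the sets $g\triangle g'$, the sets $\{h>M_0\}$, and all intersections of at most $k$ sets $\{h>h'+1\}$. By Sauer's lemma, the additive error is at most $CL/n$ with probability at least $1-\beta/2$. We work on this event. The estimator takes the least positive integer $M$ with $\sup_hP_n(h>M)\le CL/n$, which exists because $M_0$ qualifies.

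\emph{Step 1: a short list for each subsample.} We claim that each nonempty $E\subseteq S$ has a list of $O(\ln n)$ functions from $\F$ with the following property. For every $h\in\F$, some listed $h'$ satisfies $\min(h,M)\le h'+1$ on at least a quarter of $E$.

The restrictions of the functions $\min(h,M)$ to $S$ form a bounded subset of $\mathbb R^n$. So there is a finite $\F_0\subseteq\F$ such that every $h$ has some $u\in\F_0$ with $\min(h,M)\le u+1$ on $S$. The zero-sum game on $\F_0$ with payoff $\sum_{y\in E}\mathrm{sign}(u(y)-u'(y))$ is symmetric and has value zero. An optimal strategy $\pi$, known as a maximal lottery \citep{fish}, therefore satisfies
\[
\Pr_{u'\sim\pi,\ y\sim\mathrm{Unif}(E)}[u(y)>u'(y)]\le1/2\qquad\text{for all }u\in\F_0 .
\]
By the Dvoretzky--Kiefer--Wolfowitz inequality and a union bound, some list of $O(\ln n)$ draws from $\pi$ reproduces the distribution function of $u'(y)$ to within $1/4$, for every $y\in E$. With $u'$ uniform on this list, the displayed probability is at most $3/4$. The claim follows. Fix one such list for each $E$.

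\emph{Step 2: few envelopes.} Given $h\in\F$, start from $E_0=S$. Choose $h_i$ from the list of $E_{i-1}$ as in Step 1, and let
\[
E_i=\{y\in E_{i-1}:\min(h(y),M)>h_i(y)+1\}.
\]
Since $(3/4)^kn<1$, the set is empty after at most $k$ steps. Put $U=1+\max_ih_i$, so that $\int U\le k+1$. Every point of $S$ with $h>U$ has $h>M$. The set $\{h>U\}$ is one of the intersections considered above, so
\begin{equation}\label{eq:env}
P(h>U)\lesssim L/n .
\end{equation}
Given $E_{i-1}$, there are $O(\ln n)$ possibilities for $h_i$ and then at most $(n+1)^V$ for $E_i$. So as $h$ varies, $U$ ranges over a set of $e^{O(L)}$ functions determined by $S$.

\emph{Step 3: finitely many patches.} For each such $U$, the functions $\min(h,U)/U$ with $h\in\F$ take values in $[0,1]$ and have pseudo-dimension at most $V$. Cover them at radius $1/(n(k+1))$ under the probability measure proportional to $U\mu$. This gives a $1/n$-cover of $\{\min(h,U):h\in\F\}$ in $L_1(\mu)$ of size $n^{O(V)}$, whose elements have integral at most one. Also select one representative group for each trace on $S$. Pairing all representatives with all cover elements gives $e^{O(L)}$ patches.

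\emph{Step 4: running the algorithm.} Let $\mathcal K$ be the set of densities $q$ with $q(g\triangle g')\le CL/n$ whenever the groups $g$ and $g'$ agree on $S$. It is closed and convex in $L_1(\mu)$, and it contains $p$. Run \alg\ on the second sample with the patches of Step 3, but choose $q_t$ as follows. With $\Phi$ as in the proof of Lemma~\ref{lem:eq}, the functional
\[
F(q)=\int\!\!\int_0^{q(y)}\Phi(y,u)\,du\,\mu(dy)
\]
is Lipschitz and bounded on $\mathcal K$. Let $q_t\in\mathcal K$ be given by the variational principle with $\eta=\sum_jw_{t,j}/(2n)$. Compare $q_t$ with $q_t+\theta(p-q_t)\in\mathcal K$, divide by $\theta$, and let $\theta\downarrow0$. Dominated convergence gives \eqref{eq:E}. Hence Lemma~\ref{lem:audit} applies, and the conclusions of Theorem~\ref{thm:local} hold for these patches with probability at least $1-\beta/2$.

\emph{Step 5: transfer.} Fix an original patch $(g,h)$. Let $g'$ represent $g$, let $U$ be the envelope of $h$, and let $u$ be a cover element within $1/n$ of $\min(h,U)$. Let $e(a,b)$ be either $|a-b|$ or $(\sqrt a-\sqrt b)^2$. Both $P(g\triangle g')$ and $\hq(g\triangle g')$ are $O(L/n)$. This transfers (a) from $g'$ to $g$, and gives $\Delta_{g'}\lesssim\Delta_g$ and
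\[
\int_ge(p,\hq)\le\int_{g'}e(p,\hq)+CL/n .
\]
Where $h>U$, we have $e(p,U)\le e(p,h)$ if $U\ge p$, and $e(p,U)\le p$ otherwise. Using \eqref{eq:env} and $h=0$ outside $g$, we obtain
\[
\int_{g'}e(p,\min(h,U))\le\int_ge(p,h)+CL/n .
\]
Replacing $\min(h,U)$ by $u$ costs at most $1/n$ in $L_1$ distance and $n^{-1/2}$ in Hellinger distance. The guarantees for $(g',u)$ therefore imply those for $(g,h)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:spatial}]
Use all patches $(g,h)$ in which $g$ is a box and $h$ is a polynomial of degree at most $s$ on $g$ and zero elsewhere. Boxes have VC dimension $2m$. Once the traces of two boxes on a finite set are fixed, the differences $h-h'$ lie in a linear space of dimension at most $2\binom{m+s}s$ on that set. By Sauer's lemma, Theorem~\ref{thm:vc} applies with $V\lesssim m+\binom{m+s}s$.

The $k$ pieces of $u$ are patches. Summing (b) over them gives the first bound, since $\sum_g\Delta_g\le\sqrt{kL/n}+kL/n$ and the bound is trivial when $kL>n$. Part (c) and Minkowski's inequality give the second.
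\end{proof}

\subsection{Missing Proofs in Section~\ref{sec:lower}}
\begin{proof}[Proof of Theorem~\ref{thm:factor}]
Choose $(Z,R)$ as in Definition~\ref{def:kappa} with $\E f(Z)>\kappa\E d(Z,R)$. Round the probabilities of $R$, and those of $Z$ given $R$, to multiples of $1/m$. Restore the two mean constraints by rescaling. For large $m$ the strict inequality survives, because $d$ is continuous. So we may assume that $(Z,R)=(z_{a,b},r_a)$ with $(a,b)$ uniform on $\mathbb Z_m^2$, where $r$ and every row of $z$ average to one. Put $2c=\E f(Z)-\kappa\E d(Z,R)$.

Divide $[0,1)$ into $m$ equal blocks. For $s\in\mathbb Z_m$, let $h_s$ equal $r_{a+s}$ on block $a$. These densities form $\Hc$.

Given $n$, divide each block into $M$ equal cells and each cell into $m$ equal slots. Draw $s$, and a shift $\sigma_i$ for each cell $i$, independently and uniformly from $\mathbb Z_m$. On slot $b$ of cell $i$ in block $a$, let $p=z_{a+s,\,b+\sigma_i}$. Every cell has probability $1/(mM)$, and $D_f(p,h_s)=\E d(Z,R)$.

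With probability at least $1-n^2/(mM)$, the sample points lie in distinct cells. Fix such a sample and any randomness of the estimator. Averaged over the shifts of the visited cells, the likelihood of the sample is one, whatever the values of $s$ and the other shifts. The latter variables therefore remain independent and uniform given the sample. Let $A$ be the union of the unvisited cells, which has measure $\theta=1-n/(mM)$. For each $y\in A$, the conditional law of $p(y)$ is that of $Z$. By Jensen's inequality and subadditivity,
\begin{align*}
\E[D_f(p,\hq)\mid\text{sample}]&\ge\E_Z\int_Ad(Z,\hq(y))\,dy+d(1-\theta,\hq(A^c))\\
&\ge\E_Z\,d(\theta Z,\hq(A))+d(1-\theta,\hq(A^c))\ \ge\ \E f(\theta Z+1-\theta).
\end{align*}
For all other samples $D_f\ge0$. So for large $M$, the risk averaged over $p$ is at least $\E f(Z)-c=\kappa\E d(Z,R)+c$. Some $p$ has at least the average risk.
\end{proof}

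\begin{proof}[Proof of Theorem~\ref{thm:rate}]
We use Assouad's method. Let $\Y$ consist of $m$ blocks $\{b\}\times\{\pm1\}$ and one extra point, and identify densities with probability mass functions. Put $\epsilon=\frac18\sqrt{m/(n\gamma)}$. For $\sigma\in\{\pm1\}^m$, let $p_\sigma(b,z)=\gamma(1+\epsilon\sigma_bz)/(2m)$, with the remaining mass on the extra point. Draw $\sigma$ uniformly.

Flipping one coordinate of $\sigma$ changes the law of the sample by at most $3n\gamma\epsilon^2/m=3/64$ in Kullback--Leibler divergence. By Pinsker's inequality, any guess of $\sigma_b$ is wrong with probability at least $1/3$. Guess the sign of $\hq(b,1)-\hq(b,-1)$, breaking ties arbitrarily. If the guess is wrong, then $\sum_z|p_\sigma(b,z)-\theta\hq(b,z)|\ge\gamma\epsilon/m$ for every $\theta\ge0$. So every nonempty union of blocks $g$ satisfies
\[
\sqrt{nP(g)}\,\TV(p_g,\hq_g)\ge\sqrt{n/\gamma}\,P(g)\,\TV(p_g,\hq_g)\ge\frac{\#\{\text{wrong guesses in }g\}}{16\sqrt m}.
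\]
The expected total number of wrong guesses is at least $m/3$.

In the first problem, the only group is the union of all blocks and $\Hc=\{p_\sigma\}$. The claim is then immediate. In the second, $\G$ consists of all nonempty unions of blocks, and $\Hc$ consists of the two $p_\sigma$ with constant $\sigma$. The blocks with $\sigma_b=1$ and those with $\sigma_b=-1$ form at most two groups, on each of which a member of $\Hc$ is exact. One of these groups contains at least half of the wrong guesses.
\end{proof}

\end{document}
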